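# Functional Connectivity Matrices of Fixed Size Can Encode Any Covariance Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependence among $p$ random functions is often summarized by the Hilbert–Schmidt norms of their cross-covariance functions, which are thresholded and reported as a functional connectivity network. We ask what this finite matrix can reveal about the individual curves, and show that it can reveal everything its invariances allow. Every nonzero covariance function is the first marginal of a 46-variate covariance function whose network determines all the eigenvalues of that marginal, up to a tensor factor that no network can detect. Knowing the total variance removes this factor. With 12 curves, explicit networks enforce any prescribed limit on Sobolev smoothness, and one of them forces a curve to be at least as rough as Brownian motion. With 15 curves the effect is stable under perturbation. This gives the exact order $d^{1-2\gamma}$ of the worst-case error in reproducing a network with $d$ basis functions per curve when eigenvalues decay like $m^{-\gamma}$.

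*Keywords:* Completely positive semidefinite matrix; Eigenvalue decay; Functional connectivity; Hilbert–Schmidt norm; Multivariate functional data; RV coefficient.

## 1 Introduction

Multivariate functional data are increasingly analyzed through networks, with one node for each random function. Let $\mathbf X=(X_1,\dots,X_p)^{\rm T}$ be centered random functions on $\mathcal U=[0,1]$ with $\mathbb E\|X_j\|^2<\infty$ and covariance function $\boldsymbol\Sigma=(\Sigma_{jk})_{p\times p}$. Fang, Guo and Qiao (2022) define sparsity, thresholding and the strength of brain connectivity through the Hilbert–Schmidt norms $\|\Sigma_{jk}\|_{\mathcal S}$. We collect these in the *connectivity matrix*
$$\Gamma(\boldsymbol\Sigma)=\big(\|\Sigma_{jk}\|_{\mathcal S}^2\big)_{p\times p}.$$
When scaled to have unit diagonal, its entries are their squared connectivity strengths, which are also the RV coefficients of Escoufier (1973).

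Such a network is read as a description of dependence *between* curves, and it appears to discard what happens within them. One might expect any network to be equally compatible with rough curves, smooth curves, or curves spanned by a few basis functions. This is true for $p\le4$, where every positive semidefinite matrix with nonnegative entries is a Gram matrix of nonnegative vectors (Maxfield and Minc, 1962). In this paper we ask how much the network can say about a single curve when $p$ is larger but fixed.

The answer has three parts. First, a $46\times46$ connectivity matrix can prescribe the whole spectrum of $\Sigma_{11}$, whatever that spectrum is, up to an unavoidable tensor factor. Second, explicit $12\times12$ matrices impose every possible threshold on Sobolev smoothness. Third, for every fixed $p\ge15$ we find the exact rate at which networks can be approximated by those of $d$-dimensional curves.

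The closest earlier work lies outside statistics. Connectivity matrices of finite-dimensional curves form the completely positive semidefinite cone (Laurent and Piovesan, 2015), which is closely tied to quantum correlations (Sikora and Varvitsiotis, 2017) and is not closed in general (Dykema, Paulsen and Prakash, 2019). Coladangelo and Stark (2020) and Beigi (2021) constructed correlations that require infinite dimension, using geometrically decaying spectra. The bare existence of networks that force infinite rank follows from their work. The $I_{3322}$ inequality was recently shown to require infinite dimension too (Pauwels, 2026; Coladangelo, 2026), with dimension of order $\log(1/\epsilon)$ needed for accuracy $\epsilon$ (Douglas, 2026). Arbitrary finite spectra can be certified by correlations whose size grows with the rank (Coladangelo, Goh and Scarani, 2017), and flat spectra of unbounded rank by correlations of fixed size (Fu, 2022; Mančinska, Prakash and Schafhauser, 2024). To our knowledge, neither setting has had a certificate of fixed size for an arbitrary spectrum, even one of finite rank, or for a prescribed polynomial decay. Our statements concern Gram matrices, and we make no claim about Bell experiments.

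We borrow three ideas. Matching a spectrum with a rescaled part of itself is due to Coladangelo and Stark (2020). Matching one eigenvalue with two smaller ones appears in Coladangelo (2020), in what would be the borderline case $\gamma=1/2$ of our second construction. Reading an infinite table from the digits of one real number is a device from analog computation (Siegelmann and Sontag, 1994).

Section 2 develops a way to enforce relations between operators through inner products alone, and gives the two constructions. Section 3 states what these networks determine. Section 4 treats networks that are known only approximately. The proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Gram representation

We identify covariance functions with integral operators. A *positive operator* means a positive semidefinite trace-class operator on a separable real Hilbert space. Its eigenvalues are $\lambda_1(P)\ge\lambda_2(P)\ge\cdots$, padded with zeros. We write $\langle P,Q\rangle=\operatorname{tr}(PQ)$. A *realization* of a matrix $\Gamma$ is a list of positive operators $P_1,\dots,P_p$ on a common space with $\langle P_j,P_k\rangle=\Gamma_{jk}$.

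**Lemma 1.** *For every $\boldsymbol\Sigma$, the matrix $\Gamma(\boldsymbol\Sigma)$ has a realization with $\lambda_m(P_j)=\lambda_m(\Sigma_{jj})$ for all $j,m$. Conversely, every realization arises in this way from a Gaussian $\mathbf X$, and the eigenfunctions of each $\Sigma_{jj}$ may be chosen freely.*

Two facts will be used repeatedly. The matrix $\Gamma$ determines the norm of every linear combination of the $P_j$, so a linear relation that holds in one realization holds in all. Also $\langle P,Q\rangle=\|P^{1/2}Q^{1/2}\|_{\mathcal S}^2$, so $\Gamma_{jk}=0$ forces $P_jP_k=0$.

### 2.2 Enforcing an embedding

For a tuple $\mathbf Q=(Q_1,\dots,Q_r)$ of positive operators, let $H_{\mathbf Q}$ be the closed span of their ranges. Write $\mathbf Q\hookrightarrow\mathbf P$ if there is an isometry $W$ defined on $H_{\mathbf Q}$ such that
$$P_iW=WQ_i\quad\text{on }H_{\mathbf Q},\qquad i=1,\dots,r.$$
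Then $WH_{\mathbf Q}\subset H_{\mathbf P}$, so the relation is transitive. The subspace $WH_{\mathbf Q}$ reduces every $P_i$, and hence $\lambda_m(Q_i)\le\lambda_m(P_i)$.

Suppose that $\mathbf Q\hookrightarrow\mathbf P$ and that $Q_iP_j=0$ for all $i,j$. Let $J$ be the reflection that exchanges $v$ and $Wv$ for $v\in H_{\mathbf Q}$ and fixes $(H_{\mathbf Q}\oplus WH_{\mathbf Q})^\perp$. It commutes with each $P_i+Q_i$. Put $P=\sum_iP_i$ and $Q=\sum_iQ_i$, and define
$$B_i^\pm=\tfrac12(I\pm J)(P_i+Q_i),\qquad B=\sum_i(B_i^+-B_i^-),\qquad N^\pm=4P+Q\pm2B.\tag{1}$$
The $B_i^\pm$ are positive. So are the $N^\pm$, which equal $\left(\begin{smallmatrix}1&\pm2\\ \pm2&4\end{smallmatrix}\right)\otimes Q$ on $H_{\mathbf Q}\oplus WH_{\mathbf Q}$ and $(4\pm2)P$ on its complement. For example, if $r=1$ and $Q,P$ represent independent and identically distributed curves $U,V$, then (1) represents the curves $(U\pm V)/\sqrt2$ and $U\pm2V$.

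**Proposition 1.** *Take a finite list of positive operators. Let $\mathbf Q\hookrightarrow\mathbf P$ be $r$-tuples whose entries are nonnegative linear combinations of its members.*

*(i) Suppose that $Q_iP_j=0$ for all $i,j$, and append the $2r+1$ operators $B_i^\pm$ and $N^+$. Then the corresponding combinations satisfy $\mathbf Q\hookrightarrow\mathbf P$ in every realization of the enlarged Gram matrix.*

*(ii) Without the orthogonality assumption, the same can be achieved by appending $5r+2$ operators.*

The same isometry serves all $r$ entries. This allows an eigenvector to carry several numbers at once and to pass them on to another eigenvector.

### 2.3 Two constructions

**Encoding a spectrum.** Each point of the Cantor set $\mathcal C$ has a unique expansion $c=\sum_{t\ge0}2a_t(c)3^{-t-1}$ with $a_t(c)\in\{0,1\}$. Define the shift $\tau c=3c-2a_0(c)$, and let
$$f(c)=\sum_{t\ge0}\frac{a_{2t}(c)}{2^{t+1}},\qquad g(c)=\sum_{t\ge0}\frac{a_{2t+1}(c)}{2^{t+1}},\qquad h(c)=\big(1,c,f(c),g(c)\big).$$
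The pair $(f,g)$ is Lebesgue's continuous map of $\mathcal C$ onto $[0,1]^2$, and
$$f(\tau c)=g(c),\qquad g(\tau c)=2f(c)-a_0(c).\tag{2}$$
Thus $h(c)=M_{a_0(c)}h(\tau c)$, where the linear maps
$$M_a(w,x,y,z)=\Big(w,\ \frac{x+2aw}{3},\ \frac{z+aw}{2},\ y\Big),\qquad a=0,1,$$
have nonnegative coefficients.

Let $K\ne0$ be a covariance function with eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$. There are $c_1,c_2,\ldots\in\mathcal C$ with
$$\kappa_k\big(f(c_k),g(c_k)\big)=\kappa_{k+1}(1,c_{k+1}),\qquad k\ge1.\tag{3}$$
Indeed, the $k$th equation can be solved for $c_k$ given any $c_{k+1}$, because $(f,g)$ is onto. Any finite set of these equations therefore defines a nonempty closed subset of the compact space $\mathcal C^{\mathbb N}$, and these subsets have a common point.

Set $\theta=3/4$. Take an orthonormal basis $\{s_k,e_{k,t}\}$, indexed by $t\ge0$ and the $k$ with $\kappa_k>0$. Define 4-tuples $\mathbf S,\mathbf R^0,\mathbf R^1$ of diagonal operators by the first two rows of the table below. The last two rows follow.

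| Tuple | Eigenvalues at $s_k$ | Eigenvalues at $e_{k,t}$ |
|---|---|---|
| $\mathbf S$ | $\kappa_kh(c_k)$ | $0$ |
| $\mathbf R^a$ | $0$ | $\theta^t\kappa_kh(\tau^{t+1}c_k)\,1\{a_t(c_k)=a\}$ |
| $\mathbf Y=\mathbf S+\theta(\mathbf R^0+\mathbf R^1)$ | $\kappa_kh(c_k)$ | $\theta^{t+1}\kappa_kh(\tau^{t+1}c_k)$ |
| $\mathbf Z=M_0\mathbf R^0+M_1\mathbf R^1$ | $0$ | $\theta^t\kappa_kh(\tau^tc_k)$ |

All these operators are positive, since $\sum_{k,t}\theta^t\kappa_k<\infty$. They satisfy
$$\mathbf Y\hookrightarrow\mathbf Z,\qquad(S_3,S_4)\hookrightarrow(S_1,S_2).\tag{4}$$
The first isometry sends $s_k\mapsto e_{k,0}$ and $e_{k,t}\mapsto e_{k,t+1}$. The second sends $s_k\mapsto s_{k+1}$, by (3).

Apply Proposition 1(ii) to both relations. This gives $12+22+12=46$ operators, the first being $S_1$. Call their Gram matrix $\Gamma_K$. The first relation in (4) will force $(S_3,S_4)$ to be a fixed function of $(S_1,S_2)$. The second iterates that function, so that the single number $c_1$ generates the whole spectrum.

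**Enforcing polynomial decay.** Fix $\gamma>1$ and let $\alpha=2^{-\gamma}$. Let $P_1,P_2,P_3$ have mutually orthogonal ranges and the same eigenvalues $\nu_m=\alpha^{\lfloor\log_2m\rfloor}$, $m\ge1$. Since $\nu_{2m}=\nu_{2m+1}=\alpha\nu_m$, we have
$$P_1\hookrightarrow P_2,\qquad P_1\hookrightarrow P_3,\qquad\alpha(P_2+P_3)\hookrightarrow P_1.\tag{5}$$
For each of these relations append the four operators $B^\pm,N^\pm$ in (1). Let $\Gamma_\gamma$ be the resulting $15\times15$ Gram matrix, and let $\Gamma_\gamma^{\circ}$ be the $12\times12$ submatrix that omits the three operators $N^-$. Each of the 15 operators is at most $6(P_1+P_2+P_3)$, so its eigenvalues satisfy
$$\lambda_m\le6\nu_{\lceil m/3\rceil}\le6^{\gamma+1}m^{-\gamma}.\tag{6}$$

## 3 Theoretical properties

Two operations leave every connectivity matrix unchanged. One is to apply a separate isometry of $L_2(\mathcal U)$ to each curve, so a network cannot determine eigenfunctions. The other is to place independent copies of $\mathbf X$, scaled by $\sigma_l^{1/2}$, on orthogonal subspaces and add them. Here $(\sigma_l)$ is any finite or infinite sequence with
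$$\sigma_l>0,\qquad\sum_l\sigma_l^2=1,\qquad\sum_l\sigma_l<\infty.\tag{7}$$
This replaces each marginal by its tensor product with $\operatorname{diag}(\sigma_l)$. Our main result is that these can be the only ambiguities in $\Sigma_{11}$.

**Theorem 1.** *Let $K\neq0$ be any covariance function on $\mathcal U$, with eigenvalues $(\kappa_k)$. For a covariance function $\Lambda$ on $\mathcal U$, the following are equivalent.*

*(a) There is a 46-variate covariance function $\boldsymbol\Sigma$ with $\Gamma(\boldsymbol\Sigma)=\Gamma_K$ and $\Sigma_{11}=\Lambda$.*

*(b) The nonzero eigenvalues of $\Lambda$, counted with multiplicity, are the nonzero products $\kappa_k\sigma_l$ for some sequence satisfying (7).*

*In particular, $\Gamma(\boldsymbol\Sigma)=\Gamma_K$ implies $\mathbb E\|X_1\|^2\ge\operatorname{tr}K$, with equality if and only if $\lambda_k(\Sigma_{11})=\kappa_k$ for all $k$.*

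Theorem 1 places no restriction on the rank or eigenvalue decay of $K$, and the number 46 does not depend on $K$. For instance, there is a network that, together with one total variance, forces the first curve to have exactly the Karhunen–Loève spectrum of Brownian motion. No distributional assumption is involved. The theorem is an identifiability result for specially built networks and does not provide an estimator, because decoding uses all the digits of $c_1$.

Roughness alone can be enforced with fewer curves. Let $\{\phi_m\}_{m\ge1}$ be the Fourier basis, and let $\|x\|_s^2=\sum_mm^{2s}\langle x,\phi_m\rangle^2$ define the Sobolev norm of order $s>0$.

**Theorem 2.** *Let $\gamma>1$. Every $\boldsymbol\Sigma$ with $\Gamma(\boldsymbol\Sigma)=\Gamma_\gamma^\circ$ satisfies*
$$\lambda_m(\Sigma_{11})\ge(2m)^{-\gamma}\lambda_1(\Sigma_{11})>0,\qquad m\ge1.$$
*Moreover, $\Gamma_\gamma^\circ$ is the connectivity matrix of 12 curves with $\max_j\mathbb E\|X_j\|_s^2<\infty$ if and only if $s<(\gamma-1)/2$.*

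Hence, for $p\ge12$, the set of networks attainable by curves of Sobolev order $s$ shrinks strictly as $s$ increases. A smoothness assumption on the curves is therefore also a restriction on their network. Taking $\gamma=2$ gives the threshold $s=1/2$ of Brownian motion.

## 4 Approximately known networks

A network estimated from data is known only up to an error. The conclusion of Theorem 2 survives such errors once the three operators $N^-$ are included. Write $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix.

**Theorem 3.** *There is an absolute constant $C$ with the following property. If $\gamma>1$ and $\|\Gamma(\boldsymbol\Sigma)-\Gamma_\gamma\|_{\max}\le\epsilon$, then for all $d\ge1$,*
$$\Big\{\sum_{m>d}\lambda_m^2(\Sigma_{11})\Big\}^{1/2}\ge2^{-\gamma}(2d)^{1/2-\gamma}-C\epsilon^{1/2}.$$

Let $\mathcal E_\gamma$ be the class of $p$-variate covariance functions with $\lambda_m(\Sigma_{jj})\le m^{-\gamma}$ for all $j,m$. Let $\mathcal F_d$ be the class with $\operatorname{rank}\Sigma_{jj}\le d$ for all $j$. In $\mathcal F_d$, the basis functions of each curve and the covariances between scores are unrestricted.

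**Theorem 4.** *Fix $p\ge15$ and $\gamma>1$. Then, for $d\ge p$,*
$$\sup_{\boldsymbol\Sigma\in\mathcal E_\gamma}\ \inf_{\boldsymbol\Sigma'\in\mathcal F_d}\|\Gamma(\boldsymbol\Sigma)-\Gamma(\boldsymbol\Sigma')\|_{\max}\asymp d^{1-2\gamma},$$
*with constants depending only on $p$ and $\gamma$.*

Thus matching every network from $\mathcal E_\gamma$ to the sampling accuracy $n^{-1/2}$ takes of order $n^{1/(4\gamma-2)}$ basis functions per curve. For $p\le4$, a bounded number reproduces every network exactly. We do not claim that the sizes 46, 12 and 15 are minimal.

Theorem 4 also sharpens a result of Abbasi, Klingler and Netzer (2020), who showed that dimension $O(\epsilon^{-2})$ gives accuracy $\epsilon$ for fixed $p$ and bounded traces. Since $\lambda_m(P)\le\operatorname{tr}(P)/m$, our proof of the upper bound gives $O(\epsilon^{-1})$. Theorem 3 with $\gamma$ close to 1 shows that this exponent cannot be lowered.

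Finally, a network alone can rule out partial separability (Zapata, Oh and Petersen, 2022), which includes the separable simulation designs of Fang, Guo and Qiao (2022). Under that model, $\Gamma(\boldsymbol\Sigma)=\sum_l\Omega_l\circ\Omega_l$ for positive semidefinite matrices $\Omega_l$, where $\circ$ is the entrywise product. The convex cone generated by such squares has a compact base and is therefore closed. By Carathéodory's theorem, $p(p+1)/2$ terms suffice, so the same network arises from $\mathcal F_{p(p+1)/2}$. By Theorem 3, $\Gamma_\gamma$ lies at a positive distance from all partially separable networks.

## References

Abbasi, P., Klingler, A. and Netzer, T. (2020). Approximate completely positive semidefinite rank. arXiv:2012.06471.

Beigi, S. (2021). Separation of quantum, spatial quantum, and approximate quantum correlations. *Quantum*, **5**, 389.

Bhatia, R. and Elsner, L. (1994). The Hoffman–Wielandt inequality in infinite dimensions. *Proceedings of the Indian Academy of Sciences (Mathematical Sciences)*, **104**, 483–494.

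Coladangelo, A. (2020). A two-player dimension witness based on embezzlement, and an elementary proof of the non-closure of the set of quantum correlations. *Quantum*, **4**, 282.

Coladangelo, A. (2026). The $I_{3322}$ Bell inequality requires infinite dimensions. arXiv:2609.06038.

Coladangelo, A., Goh, K. T. and Scarani, V. (2017). All pure bipartite entangled states can be self-tested. *Nature Communications*, **8**, 15485.

Coladangelo, A. and Stark, J. (2020). An inherently infinite-dimensional quantum correlation. *Nature Communications*, **11**, 3335.

Douglas, S. (2026). The $I_{3322}$ quantum value is attained spatially but not in finite dimension. arXiv:2609.05555.

Dykema, K., Paulsen, V. I. and Prakash, J. (2019). Non-closure of the set of quantum correlations via graphs. *Communications in Mathematical Physics*, **365**, 1125–1142.

Escoufier, Y. (1973). Le traitement des variables vectorielles. *Biometrics*, **29**, 751–760.

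Fang, Q., Guo, S. and Qiao, X. (2022). Adaptive functional thresholding for sparse covariance function estimation in high dimensions. arXiv:2207.06986.

Fu, H. (2022). Constant-sized correlations are sufficient to self-test maximally entangled states with unbounded dimension. *Quantum*, **6**, 614.

Laurent, M. and Piovesan, T. (2015). Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone. *SIAM Journal on Optimization*, **25**, 2461–2493.

Mančinska, L., Prakash, J. and Schafhauser, C. (2024). Constant-sized robust self-tests for states and measurements of unbounded dimension. *Communications in Mathematical Physics*, **405**, 221.

Maxfield, J. E. and Minc, H. (1962). On the matrix equation $X'X=A$. *Proceedings of the Edinburgh Mathematical Society*, **13**, 125–129.

Pauwels, J. (2026). The quantum supremum of the $I_{3322}$ Bell inequality is not attained in finite dimension. arXiv:2608.29734.

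Siegelmann, H. T. and Sontag, E. D. (1994). Analog computation via neural networks. *Theoretical Computer Science*, **131**, 331–360.

Sikora, J. and Varvitsiotis, A. (2017). Linear conic formulations for two-party correlations and values of nonlocal games. *Mathematical Programming*, **162**, 431–463.

Zapata, J., Oh, S. Y. and Petersen, A. (2022). Partial separability and functional graphical models for multivariate Gaussian processes. *Biometrika*, **109**, 665–681.

# Supplementary Material

Section A proves the results of Sections 2 and 3, and Section B those of Section 4.

## A Technical proofs

**Proof of Lemma 1.** Define the Hilbert–Schmidt map $A_j$ from $L_2(\mathcal U)$ to the square integrable random variables by $A_jx=\langle X_j,x\rangle$. Then $\Sigma_{jk}=A_j^*A_k$. The operators $P_j=A_jA_j^*$ act on the separable closed span of the ranges of the $A_j$. They have the same nonzero eigenvalues as the $\Sigma_{jj}$, and $\|\Sigma_{jk}\|_{\mathcal S}^2=\operatorname{tr}(P_jP_k)$.

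Conversely, write $P_j=\sum_m\lambda_{jm}e_{jm}\otimes e_{jm}$. Let $\xi$ be an isonormal Gaussian process on the underlying space, and for each $j$ let $(\psi_{jm})_m$ be any orthonormal system in $L_2(\mathcal U)$. The curves $X_j=\sum_m\lambda_{jm}^{1/2}\xi(e_{jm})\psi_{jm}$ satisfy
$$\|\Sigma_{jk}\|_{\mathcal S}^2=\sum_{m,l}\lambda_{jm}\lambda_{kl}\langle e_{jm},e_{kl}\rangle^2=\langle P_j,P_k\rangle.\qquad\square$$

**Lemma A1.** *Let $E$ be an orthogonal projection, let $J$ be self-adjoint with $J^2=I$, and put $T=EJE$. Then*
$$E(2I\mp J)(4I-3E\pm2J)(2I\mp J)E=3(\pm2T-T^2).$$

**Proof.** Since $(2I-J)(4I+2J)=6I$, the left side with the upper signs equals $6(2E-T)-3(2E-T)^2=6T-3T^2$. For the lower signs, replace $J$ by $-J$. $\square$

**Proof of Proposition 1.** (i) The constructed operators satisfy
$$Q_iP_j=0,\quad B_i^+B_j^-=0,\quad B_i^++B_i^-=P_i+Q_i,\quad N^+=4P+Q+2B,\quad\langle Q,B\rangle=0.\tag{S.1}$$
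The last identity holds because $\langle Q,B\rangle=\operatorname{tr}(Q^2J)$ and $J$ maps $H_{\mathbf Q}$ into its orthogonal complement. The Gram matrix determines all the relations in (S.1), so they hold in any realization.

Fix a realization. Let $J$ now be the reflection that equals $I$ on the closed span of the ranges of the $B_i^+$, and $-I$ on its complement. By (S.1), $JB_i^\pm=\pm B_i^\pm$. Hence $J$ commutes with each $P_i+Q_i$, and $B=JD$ for $D=P+Q$. The projection $E$ onto $H_{\mathbf Q}$ satisfies $ED=DE=Q$. Therefore $N^+=(4I-3E+2J)D$, and Lemma A1 gives
$$3(2T-T^2)Q=E(2I-J)N^+(2I-J)E\succeq0,\qquad T=EJE.$$
Taking the inner product with $Q$ yields
$$\|TQ\|_{\mathcal S}^2\le2\operatorname{tr}(TQ^2)=2\langle Q,B\rangle=0.$$
The range of $Q$ is dense in $H_{\mathbf Q}$, so $T=0$. Thus $J$ maps $H_{\mathbf Q}$ isometrically into $H_{\mathbf Q}^\perp$, where every $Q_i$ vanishes. For $v\in H_{\mathbf Q}$,
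$$P_iJv=(P_i+Q_i)Jv=J(P_i+Q_i)v=JQ_iv,$$
which proves $\mathbf Q\hookrightarrow\mathbf P$.

(ii) Enlarge the space by an orthogonal copy of $H_{\mathbf Q}$, and append the copy $\mathbf Q'$ of $\mathbf Q$ that acts there. Apply (i) to $\mathbf Q\hookrightarrow\mathbf Q'$ and to $\mathbf Q'\hookrightarrow\mathbf P$, and use transitivity. This adds $r+2(2r+1)=5r+2$ operators. $\square$

**Lemma A2.** *In any realization of $\Gamma_K$, suppose that $S_1v=\mu v$ and $S_2v=\mu cv$, where $\mu>0$ and $c\in\mathcal C$. Then $S_3v=\mu f(c)v$ and $S_4v=\mu g(c)v$.*

**Proof.** The zeros of $\Gamma_K$ make $H_{\mathbf S}$, $H_0=H_{\mathbf R^0}$ and $H_1=H_{\mathbf R^1}$ mutually orthogonal. Put $R_i=R_i^0+R_i^1$. By the definition of $\mathbf Z$,
$$Z_1=R_1,\qquad3Z_2=R_2+2R_1^1,\qquad2Z_3=R_4+R_1^1,\qquad Z_4=R_3.\tag{S.2}$$
Proposition 1 gives $\mathbf Y\hookrightarrow\mathbf Z$. That is, there is an isometry $W$ on $H_{\mathbf S}\oplus H_0\oplus H_1$ with
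$$Z_iW=WS_i\ \text{ on }H_{\mathbf S},\qquad Z_iW=\theta WR_i\ \text{ on }H_0\oplus H_1.\tag{S.3}$$

We first show that $R_2\preceq R_1$. Let $b\ge0$ be the smallest number with $Z_1-Z_2\succeq-bI$. By (S.3), $R_1-R_2\succeq-(b/\theta)I$. By (S.2),
$$Z_1-Z_2=\tfrac13(R_1-R_2)+\tfrac23R_1^0\succeq-\frac{b}{3\theta}I.$$
Since $3\theta>1$, this forces $b=0$, and so $R_2\preceq R_1$. It follows from (S.2) that
$$3Z_2\preceq Z_1\ \text{ on }H_0,\qquad3Z_2\succeq2Z_1\ \text{ on }H_1.\tag{S.4}$$

Call $(u,\mu,c)$ *admissible* if $\|u\|=1$, $\mu>0$, $c\in\mathcal C$, $Z_1u=\mu u$ and $Z_2u=\mu cu$. Define its residuals by
$$\rho_3=\|Z_3u-\mu f(c)u\|,\qquad\rho_4=\|Z_4u-\mu g(c)u\|.$$
Such a vector $u$ lies in $H_0\oplus H_1$. Both summands reduce $Z_1$ and $Z_2$, so the two components of $u$ satisfy the same eigenvalue equations as $u$. By (S.4), a nonzero component in $H_0$ requires $c\le1/3$, and a nonzero component in $H_1$ requires $c\ge2/3$. Hence $u\in H_a$ with $a=a_0(c)$, and $R_1^1u=a\mu u$. Then (S.2) gives
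$$R_1u=\mu u,\qquad R_2u=\mu(\tau c)u,\qquad R_3u=Z_4u,\qquad R_4u=2Z_3u-a\mu u.$$
By (S.3), the triple $(Wu,\theta\mu,\tau c)$ is again admissible. By (2), its residuals are $(\theta\rho_4,\,2\theta\rho_3)$.

Two such steps multiply both residuals by $2\theta^2=9/8$. However, the residuals along the iteration are bounded by $\|Z_3\|_{\mathcal S}+\|Z_4\|_{\mathcal S}+\mu$. Therefore $\rho_3=\rho_4=0$ for every admissible triple.

Finally, take $v$ as in the statement, with $\|v\|=1$. Then $v\in H_{\mathbf S}$, and $(Wv,\mu,c)$ is admissible by (S.3). Its residuals vanish, and (S.3) gives the result. $\square$

**Proof of Theorem 1.** Suppose that (b) holds. Tensoring the 46 constructed operators with $\operatorname{diag}(\sigma_l)$ gives another realization of $\Gamma_K$. Lemma 1, applied with the eigenfunctions of $\Lambda$, gives (a).

Suppose that (a) holds, and take the realization given by Lemma 1. Let $H'=H_{(S_3,S_4)}$. By Proposition 1, there is an isometry $V$ on $H'$ with $S_1V=VS_3$ and $S_2V=VS_4$. The subspace $L=(VH')^\perp$ reduces $S_1$ and $S_2$, and
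$$\begin{aligned}
\big\|S_1|_L\big\|_{\mathcal S}^2&=\|S_1\|_{\mathcal S}^2-\|S_3\|_{\mathcal S}^2=\kappa_1^2,\\
\big\|(S_2-c_1S_1)|_L\big\|_{\mathcal S}^2&=\|S_2-c_1S_1\|_{\mathcal S}^2-\|S_4-c_1S_3\|_{\mathcal S}^2=0.
\end{aligned}$$
In each line the middle expression depends only on $\Gamma_K$, so it can be evaluated in the original construction using (3).

Thus $S_2=c_1S_1$ on $L$. The nonzero eigenvalues of $S_1|_L$ can be written as $\kappa_1\sigma_l$, where $(\sigma_l)$ satisfies (7). Let $v_l\in L$ be corresponding orthonormal eigenvectors.

We claim that, whenever $\kappa_k>0$, the vector $v_{k,l}=V^{k-1}v_l$ is defined and is a joint eigenvector of $(S_1,S_2)$ with eigenvalues $\sigma_l\kappa_k(1,c_k)$. This holds for $k=1$. If it holds for $k$, then Lemma A2 and (3) show that $v_{k,l}$ is a joint eigenvector of $(S_3,S_4)$ with eigenvalues $\sigma_l\kappa_{k+1}(1,c_{k+1})$. When $\kappa_{k+1}>0$, it therefore lies in $H'$, and applying $V$ proves the claim for $k+1$.

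The vectors $v_{k,l}$ are orthonormal, because $V$ is isometric and each $v_l$ is orthogonal to its range. Their eigenvalues under $S_1$ satisfy
$$\sum_{k,l}\kappa_k^2\sigma_l^2=\sum_k\kappa_k^2=(\Gamma_K)_{11}=\|S_1\|_{\mathcal S}^2.$$
Hence $S_1$ has no other nonzero eigenvalues, which proves (b).

For the last assertion, $\mathbb E\|X_1\|^2=(\operatorname{tr}K)\sum_l\sigma_l$. Under (7), $\sum_l\sigma_l\ge1$, with equality exactly when the sequence has one term. $\square$

**Proof of Theorem 2.** By Proposition 1(i), every realization of $\Gamma_\gamma^\circ$ satisfies (5). It also satisfies $P_2P_3=0$. Hence
$$\lambda_{2m}(P_1)\ge\alpha\lambda_{2m}(P_2+P_3)\ge\alpha\min\{\lambda_m(P_2),\lambda_m(P_3)\}\ge\alpha\lambda_m(P_1).$$
Iterating and using monotonicity gives
$$\lambda_m(P_1)\ge\alpha^{\lceil\log_2m\rceil}\lambda_1(P_1)\ge(2m)^{-\gamma}\lambda_1(P_1).$$
Also $\lambda_1(P_1)>0$, because $(\Gamma^\circ_\gamma)_{11}>0$. Lemma 1 gives the first assertion.

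Ky Fan's maximum principle gives $\sum_{m>d}\langle\phi_m,\Sigma_{11}\phi_m\rangle\ge\sum_{m>d}\lambda_m(\Sigma_{11})$ for every $d\ge0$. Summation by parts then yields
$$\mathbb E\|X_1\|_s^2\ge\sum_mm^{2s}\lambda_m(\Sigma_{11}),$$
which is infinite when $2s\ge\gamma-1$. When $2s<\gamma-1$, apply Lemma 1 to the constructed operators with Fourier eigenfunctions. By (6), every curve then has $\mathbb E\|X_j\|_s^2<\infty$. $\square$

## B Proofs for approximately known networks

In this section $C$ denotes an absolute constant whose value may change. We use the Hoffman–Wielandt inequality for positive operators (Bhatia and Elsner, 1994):
$$\sum_m\{\lambda_m(A)-\lambda_m(A')\}^2\le\|A-A'\|_{\mathcal S}^2.\tag{S.5}$$

**Lemma B1.** *For positive operators $P,Q$, let $\widetilde P$ and $\widetilde Q$ be the positive and negative parts of $P-Q$. Then $\widetilde P\widetilde Q=0$ and $\|P-\widetilde P\|_{\mathcal S}^2=\|Q-\widetilde Q\|_{\mathcal S}^2\le\langle P,Q\rangle$.*

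**Proof.** Put $\Delta=P-\widetilde P=Q-\widetilde Q$. Then $\langle\widetilde P,\Delta\rangle=\langle\widetilde P,Q\rangle\ge0$, and likewise $\langle\widetilde Q,\Delta\rangle\ge0$. Hence $\langle P,Q\rangle=\langle\widetilde P+\Delta,\widetilde Q+\Delta\rangle\ge\|\Delta\|_{\mathcal S}^2$. $\square$

**Lemma B2.** *Let $P,Q,B^\pm,N^\pm$ be positive operators, and put $B=B^+-B^-$. Suppose that each of*
$$\langle P,Q\rangle^{1/2},\quad\langle B^+,B^-\rangle^{1/2},\quad\|B^++B^--P-Q\|_{\mathcal S},\quad\|N^\pm-4P-Q\mp2B\|_{\mathcal S}$$
*is at most $\delta$. Then $\sum_m\{\lambda_m(Q)-\lambda_m(P)\}_+^2\le C\delta^2$.*

**Proof.** By Lemma B1 and (S.5), we may assume that $PQ=0$ and $B^+B^-=0$, at the cost of replacing $\delta$ by $C\delta$. Define $D,E,J,T$ as in the proof of Proposition 1. Write $A\approx A'$ when $\|A-A'\|_{\mathcal S}\le C\delta$.

Since $J(B^++B^-)=B=(B^++B^-)J$, we have $JD\approx B\approx DJ$. Also $ED=DE=Q$. Consequently $N^\pm\approx(4I-3E\pm2J)D$, and Lemma A1 gives
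$$G^\pm:=E(2I\mp J)N^\pm(2I\mp J)E\approx3(\pm2T-T^2)Q.$$
Both $G^+$ and $G^-$ are positive, so $\|G^+-G^-\|_{\mathcal S}\le\|G^++G^-\|_{\mathcal S}$. As $T$ is a contraction,
$$12\|TQ\|_{\mathcal S}\le6\|T^2Q\|_{\mathcal S}+C\delta\le6\|TQ\|_{\mathcal S}+C\delta.$$
Thus $TQ\approx0$, and
$$Q=EDE\approx EJDJE=EJPJE+TQT\approx EJPJE.$$
Since $\lambda_m(EJPJE)\le\lambda_m(P)$, the result follows from (S.5). $\square$

**Proof of Theorem 3.** Take the realization of $\Gamma(\boldsymbol\Sigma)$ given by Lemma 1, and label its operators as in the construction of $\Gamma_\gamma$. Consider any of the three relations in (5). The squares of the quantities in Lemma B2 are linear functions of the Gram matrix, with absolutely bounded coefficients, and they vanish at $\Gamma_\gamma$. Lemma B2 therefore applies to each relation with $\delta=C\epsilon^{1/2}$.

Put $\ell_m=\lambda_m(P_1)$. Since $\langle P_2,P_3\rangle\le\epsilon$, Lemma B1 gives positive operators $\widetilde P_2,\widetilde P_3$ with orthogonal ranges that are within $\epsilon^{1/2}$ of $P_2,P_3$. They satisfy
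$$\lambda_{2m}(\widetilde P_2+\widetilde P_3)\ge\min\{\lambda_m(\widetilde P_2),\lambda_m(\widetilde P_3)\}.$$
Combining this with (S.5) and the three applications of Lemma B2, we obtain numbers $\eta_m\ge0$ with
$$\alpha\ell_m\le\ell_{2m}+\eta_m,\qquad\sum_m\eta_m^2\le C\epsilon.\tag{S.6}$$

Let $t_d=(\sum_{m>d}\ell_m^2)^{1/2}$. Monotonicity gives $t_{2d}^2\ge2\sum_{m>d}\ell_{2m}^2$ and $t_1^2\ge\sum_{m\ge1}\ell_{2m}^2$. Also $\|P_1\|_{\mathcal S}\ge1-\epsilon^{1/2}$, because $(\Gamma_\gamma)_{11}\ge1$. By (S.6) and the triangle inequality,
$$t_{2d}\ge\sqrt2\,\alpha\,t_d-C\epsilon^{1/2},\qquad t_1\ge\alpha-C\epsilon^{1/2}.$$
Since $\sqrt2\,\alpha=2^{1/2-\gamma}\le2^{-1/2}$, iteration gives $t_{2^k}\ge\alpha\,2^{k(1/2-\gamma)}-C\epsilon^{1/2}$ for all $k\ge0$. Choose $k$ with $d\le2^k<2d$, and use $t_d\ge t_{2^k}$. $\square$

**Proof of Theorem 4.** For the lower bound, (6) and Lemma 1 show that $6^{-2(\gamma+1)}\Gamma_\gamma$, padded with zeros if $p>15$, is the connectivity matrix of a member of $\mathcal E_\gamma$. The class $\mathcal F_d$ is invariant under scaling, and the left side of the inequality in Theorem 3 vanishes on it. The distance from this connectivity matrix to $\Gamma(\mathcal F_d)$ is therefore at least a positive multiple of $d^{1-2\gamma}$.

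For the upper bound, take $\boldsymbol\Sigma\in\mathcal E_\gamma$ with realization $P_1,\dots,P_p$, and put $r=\lfloor d/p\rfloor$. Let $\Pi$ project onto the span of the leading $r$ eigenvectors of all the $P_j$, and set $P_j'=\Pi P_j\Pi$. Each $P_j'$ has rank at most $d$, so by Lemma 1 these operators correspond to some $\boldsymbol\Sigma'\in\mathcal F_d$.

The map $A\mapsto\Pi A\Pi$ is an orthogonal projection for the Hilbert–Schmidt inner product, and it fixes the rank-$r$ spectral truncation of each $P_j$. Hence $\|P_j-P_j'\|_{\mathcal S}^2\le\sum_{m>r}\lambda_m^2(P_j)$, and
$$\big|\langle P_j,P_k\rangle-\langle P_j',P_k'\rangle\big|=\big|\langle P_j-P_j',P_k-P_k'\rangle\big|\le\sum_{m>r}m^{-2\gamma}\le\frac{r^{1-2\gamma}}{2\gamma-1}.$$
Since $r\ge d/(2p)$, the upper bound follows. $\square$
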